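# THE STATENTROPY AND THE LIPSCHITZ CLASSIFICATION OF CANTOR MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timofeev's β-statentropy is a bi-Lipschitz invariant of a measure that can be estimated from a sample. We ask whether it determines the measure.

A bi-Lipschitz classification is obtained for strongly separated self-similar measures whose weights satisfy an algebraic regularity condition. For multifractal measures of this kind, the statentropy and a semiring form a complete set of invariants. The statentropy alone decides equivalence when the two systems of weights generate the same group. The same theorem classifies dust-like self-similar sets with regular ratios, a class that contains the commensurable, independent, and coplanar cases. An example shows that regularity cannot be omitted.

For Markov measures with positive transition probabilities, and for Hölder Gibbs measures on cookie-cutter sets, the statentropy is a complete invariant once a subpower distortion of distances is allowed.

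## Introduction

In [Tim06], Timofeev attached to a probability measure μ on a compact metric space a function $\eta(\beta)$, the *β-statentropy*, and estimated it from nearest-neighbor distances in an independent sample. He proved that, for $\beta\ne0$, this function is unchanged by a bi-Lipschitz change of the metric, and by a change of the measure with density bounded away from zero and infinity. We study the converse question. If two measures have the same statentropy, do they differ only by such changes?

Even for Hausdorff measures, deciding when such changes exist is difficult: it is the problem of Lipschitz classification of dust-like self-similar sets, which goes back to Falconer and Marsh [FM92]. To our knowledge, algebraic criteria have been available only for special families of ratios (see §2).

Our main theorem gives a criterion for all *regular* self-similar measures and sets, with no bound on the number of multiplicatively independent weights. A system of weights can fail to be regular only if a certain polynomial is reducible and, at the same time, a certain cone has a periodic face. These exceptional systems are not classified here.

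A second theorem shows that in the multifractal case one of the two conditions in the criterion is exactly equality of the statentropies. A third covers the Markov measures of [Tim06], for a slightly weaker equivalence.

The sections have the following contents.

- In §1 we define the invariants and state the three theorems.
- In §2 we compare them with earlier work.
- In §3 we establish properties of the invariants and prove Theorem 2.
- In §4 we prove the bi-Lipschitz classification, Theorem 1.
- In §5 we treat Markov and Gibbs measures and prove Theorem 3.
- In §6 we apply the classification to sets and give three examples.

## §1. Setting of the problem, notation, and main theorems

We write $a\asymp b$ if $a/b$ lies between two positive constants, and $\mathbb N=\{0,1,\dots\}$. Primes mark the objects attached to a second measure $\mu'$.

**1.1. Cantor measures and their statentropy.** Let $\Omega=\{1,\dots,n\}^{\mathbb N}$ with $n\ge2$, and let $[w]$ be the cylinder of a word $w$. Let μ be a probability measure with $p(w)=\mu[w]>0$. Let $r$ be a positive function of words that equals 1 on the empty word and does not increase when a word is extended. Put $\rho(x,y)=r(w)$, where $w$ is the longest common prefix of $x\neq y$.

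We call μ, with this metric, a *Cantor measure* if, for some $\vartheta<1$,
$$p(uv)\asymp p(u)p(v),\qquad r(uv)\asymp r(u)r(v),\qquad p(w)+r(w)\le C\vartheta^{|w|}. \tag{1.1}$$
It is *self-similar*, with weights $g_i=(p_i,r_i)\in(0,1)^2$, if $p(w)$ and $r(w)$ are the products of the $p_i$ and $r_i$ over the letters of $w$. Up to a bi-Lipschitz map, every non-atomic self-similar measure in Euclidean space with strong separation has this form.

Let $\nu(t,x)=\sup\{r:\mu(B(x,r))\le t\}$. For $\beta\neq0$, the statentropy is
$$\eta(\beta)=\lim_{t\to0+}\frac{\beta\ln t}{\ln\int\nu(t,x)^\beta\,d\mu(x)}.$$
For a Cantor measure, $\eta(\beta)=\beta/(1-q(\beta))$, where $q=q(\beta)$ is the unique number for which $\sum_{|w|=N}p(w)^qr(w)^\beta$ has exponential growth rate zero (Proposition 2). In the self-similar case this means that
$$\sum_i p_i^{q(\beta)}r_i^\beta=1. \tag{1.2}$$
We call μ *multifractal* if η is not constant.

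**1.2. The problem.** Two Cantor measures are *equivalent* if there is a bi-Lipschitz homeomorphism $F:\Omega\to\Omega'$ with
$$C^{-1}\mu'\le F_*\mu\le C\mu'. \tag{1.3}$$
By [Tim06, Propositions 2 and 3], equivalent measures have the same statentropy. We want a complete set of invariants.

**1.3. Algebraic invariants of a self-similar measure.** Regard $(0,\infty)^2$ as a multiplicative group. Let $G$ be the subgroup and $S$ the submonoid generated by the weights, and put
$$P=g_1+\dots+g_n\in\mathbb Z[G].$$
The group $G$ is free abelian, possibly of rank greater than two, so $\mathbb Z[G]$ is a ring of Laurent polynomials. The *level* of $g=(p,r)$ is $\ell(g)=-\ln r$.

A *positive character* is a homomorphism $\chi:G\to(0,\infty)$. Elements of $\mathbb Z[G]$ are evaluated at characters by linearity. Put
$$V=\{\chi:\ P(\chi)=1\}.$$
For each positive character χ there is exactly one real $s$ with $\chi e^{-s\ell}\in V$. Hence $V$ is a connected real-analytic hypersurface, or a point if $G$ has rank one. The *value* of an element of $\mathbb Z[G]$ is the function it defines on $V$. The values of the elements of $\mathbb N[G]$ form a semiring $R$.

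Let $K\subset G\otimes\mathbb R$ be the cone spanned by the $g_i$, and let $\bar S=G\cap K$. Write
$$1-P=fh,$$
where $f$ is the irreducible factor that vanishes on $V$. By Lemma 1 below, we may take $f,h\in\mathbb Z[\bar S]$, both with constant term 1. Let $\mathcal D$ be the compact set of monoid homomorphisms $z:\bar S\to(\mathbb C,\cdot)$ with $\sum_i|z(g_i)|\le1$. The system of weights, and the measure, are called *regular* if $h$ has no zeros in $\mathcal D$.

**Proposition 1.** *Each of the following conditions implies regularity.*

(i) *The polynomial $1-P$ is irreducible in $\mathbb Z[G]$. This holds if some homomorphism $G\to\mathbb Z$ sends every $g_i$ to 1, for example if the $g_i$ are multiplicatively independent or all the $r_i$ are equal.*

(ii) *For every face Φ of $K$, the weights lying in Φ generate $G\cap\operatorname{span}\Phi$. This holds if $G$ has rank one.*

A face that violates the condition in (ii) is called *periodic*.

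**1.4. The classification theorems.** The groups $G$ and $G'$ are *commensurable* if $G\cap G'$ has finite index in both. Their positive characters are then identified by unique extension. Consider two conditions.

**(A)** The groups $G$ and $G'$ are commensurable, and $V=V'$.

**(B)** Every $g'_j$ coincides on $V$ with an element of $\mathbb N[G]$, and every $g_i$ coincides on $V$ with an element of $\mathbb N[G']$.

Given (A), condition (B) says that $R=R'$. Indeed, $g^{-1}=g^{N-1}(g^N)^{-1}$, and $g^N\in G\cap G'$ for a suitable $N\geq1$.

**Theorem 1.** *Let μ and $\mu'$ be self-similar Cantor measures.*

(a) *If they are equivalent, then* (A) *and* (B) *hold. Moreover, the elements in* (B) *can be taken in $\mathbb N[S]$ and $\mathbb N[S']$, respectively.*

(b) *If both measures are regular and* (A) *and* (B) *hold, then some bi-Lipschitz homeomorphism carries μ exactly onto $\mu'$.*

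The statentropy describes only one curve on $V$, formed by the characters $\chi_\beta(p,r)=p^{q(\beta)}r^\beta$. In the multifractal case this curve determines the whole hypersurface.

**Theorem 2.** *Let μ and $\mu'$ be self-similar Cantor measures, with μ multifractal. Then* (A) *holds if and only if $\eta=\eta'$. In that case, an identity in* (B) *holds on $V$ if and only if it holds at every $\chi_\beta$.*

Together, the two theorems give the following answer to our question.

**Corollary 1.** *Two regular multifractal self-similar Cantor measures are equivalent if and only if $\eta=\eta'$ and $R=R'$. If their weights generate the same group, they are equivalent if and only if $\eta=\eta'$.*

The arithmetic conditions disappear when the Lipschitz condition is slightly relaxed.

**Theorem 3.** *Let μ and $\mu'$ be Cantor measures, and suppose that the function $q(\beta)$ of μ is differentiable on $\mathbb R$. Then $\eta=\eta'$ if and only if there is a homeomorphism $F$ that satisfies* (1.3) *and*
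$$\frac{\ln\rho'(Fx,Fy)}{\ln\rho(x,y)}\to1\quad\text{uniformly as }\rho(x,y)\to0. \tag{1.4}$$

Theorem 3 applies to all self-similar Cantor measures and to the Markov measures with positive transition probabilities of [Tim06, §5]. It also applies to Hölder Gibbs measures on $C^{1+\alpha}$ cookie-cutter sets. In these cases $q$ is analytic (see [Pes97]).

## §2. Earlier classification results

**2.1. Dust-like sets.** A self-similar set is *dust-like* if it satisfies strong separation. Cooper and Pignataro [CP88] and Falconer and Marsh [FM92] found that a bi-Lipschitz map between such sets multiplies Hausdorff measure by a constant on some cylinder. They derived algebraic necessary conditions from this. Our proof of Theorem 1(a) applies their argument to all the measures indexed by $V$ at once.

Xi [Xi10] characterized equivalence by the existence of a common graph-directed structure. Criteria in terms of the ratios were found

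- by Rao, Ruan, and Wang [RRW12] for independent ratios and for systems of two maps;
- by Rao and Zhang [RZ15] for coplanar ratios, that is, when a homomorphism as in Proposition 1(i) exists;
- by Xi and Xiong [XX21] for commensurable ratios, that is, in rank one, where the invariant is a ring.

All these systems are regular by Proposition 1. The main new statement here is the sufficiency part, Theorem 1(b), in arbitrary rank.

**2.2. Spectra as invariants.** For the statentropy of self-similar measures, see [MT02] and [Tim06, Corollary 4]. Rao, Yang, and Zhang [RYZ20] used the multifractal spectrum as an obstruction to Lipschitz equivalence of self-affine carpets.

Xi [Xi07] proved that dust-like self-conformal sets of equal dimension admit a homeomorphism satisfying (1.4). Theorem 3 is the counterpart for multifractal measures. Its proof compares distributions through their Laplace transforms, an idea found in [AN09].

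**2.3. Positivity.** The use of positivity theorems for polynomials in classification problems follows Handelman [Ha85]. Marcus and Tuncel [MT91] discovered that faces of a polytope of weights obstruct codings between Markov chains. The obstruction in our Example 3 is of the same nature.

## §3. Properties of the invariants

**3.1. The statentropy.** Let $\mathcal C_T$ be the set of minimal words with $p(w)\le e^{-T}$. Their cylinders partition Ω, and $p(w)\asymp e^{-T}$ for $w\in\mathcal C_T$.

**Proposition 2.** *For a Cantor measure and fixed β, uniformly in $T_1\geq T\ge0$ and $u\in\mathcal C_T$,*
$$\sum_{uv\in\mathcal C_{T_1}}\frac{p(uv)}{p(u)}\Big(\frac{r(uv)}{r(u)}\Big)^\beta\asymp e^{-(T_1-T)(1-q(\beta))}. \tag{3.1}$$
*Moreover, $\eta(\beta)=\beta/(1-q(\beta))$ for $\beta\ne0$.*

*Proof.* Put $q=q(\beta)$. The sums $\Sigma_N=\sum_{|w|=N}p(w)^qr(w)^\beta$ satisfy $\Sigma_{N+M}\asymp\Sigma_N\Sigma_M$ and have growth rate zero. Hence $\Sigma_N\asymp1$.

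Extending words to a common length, we get $\sum_vp(v)^qr(v)^\beta\asymp1$ for every partition of Ω into cylinders $[v]$. The words $v$ in (3.1) form such a partition, and $p(v)\asymp e^{-(T_1-T)}$. This proves (3.1).

Finally, $\nu(e^{-T_1},x)\asymp r(w)$ for $x\in[w]$ and $w\in\mathcal C_{T_1}$. So the case $T=0$ gives the formula for η. □

In the rest of §3 and in §4, all measures are self-similar.

**3.2. The hypersurface $V$.**

**Lemma 1.** *The elements of $\mathbb Z[G]$ with value zero form a principal ideal, generated by an irreducible factor $f$ of $1-P$. After multiplication by units, $f$ and $h$ lie in $\mathbb Z[\bar S]$ and have constant term 1.*

*Proof.* The ideal is prime, because $V$ is connected and analytic. It contains $1-P$ and no nonzero integer. If $G$ has rank $k$, then some $k-1$ coordinates are local coordinates on $V$, and so they are algebraically independent there. Thus the ideal has height one over $\mathbb Q$, and Gauss's lemma gives the first assertion.

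The part of lowest level of a product is the product of the parts of lowest level. For $1-P$ this part is 1, so for $f$ and $h$ these parts are units. Normalize both to be 1.

Let $m$ be a linear functional that is nonnegative on $K$. Its minima on the supports of $f$ and $h$ are nonpositive. Their sum is its minimum on the support of $1-P$, which is zero. Both minima therefore vanish, and both supports lie in $K$. □

We use standard facts about these monoids (see [Ful93]). The monoid $\bar S$ is finitely generated, and each of its elements has a positive power in $S$. A homomorphism from $S$ or $\bar S$ to $(\mathbb C,\cdot)$ is nonzero exactly on the elements lying in some face of $K$. Note also that $\chi\le1$ on $\bar S$ for $\chi\in V$.

**Lemma 2.** *Every homomorphism $z:S\to[0,\infty)$ with $P(z)=1$ is a pointwise limit of characters in $V$.*

*Proof.* Let Φ be the face on which $z\ne0$. Extend $z|_{S\cap\Phi}$ to a positive character χ of $G$. Choose a linear functional $m\ge0$ on $K$ that vanishes in $K$ exactly on Φ. Then $\chi e^{-Nm}\to z$ on $S$ as $N\to\infty$. In particular, $P(\chi e^{-Nm})\to1$. Hence $\chi e^{-Nm-s_N\ell}\in V$ for some $s_N\to0$. □

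*Proof of Proposition 1.* In case (i) we have $h=1$. Suppose that a homomorphism gives every $g_i$ degree one. In any factorization of $1-P$, one factor must then be homogeneous. It divides the part of degree zero, which is 1, and so it is a unit.

In case (ii), suppose that $h(z)=0$ with $z\in\mathcal D$. Then $P(z)=1$, which forces $z(g_i)\ge0$ for all $i$. On the face Φ where it is nonzero, $z$ is a character of $G\cap\operatorname{span}\Phi$. By (ii), this character is positive.

By Lemma 2, $z$ is a limit of points of $V$ on $S$, and hence, taking roots, on $\bar S$. Thus $f(z)=0$ too. So $s\mapsto1-P(ze^{-s\ell})$ has a double zero at $s=0$. But its derivative there is $\sum_iz(g_i)\ell(g_i)>0$. □

**3.3. Positivity.** We write $\equiv$ for congruence modulo $1-P$, and $\equiv'$ for congruence modulo $1-P'$.

Pólya's theorem [HLP52, §2.24] says that a real form that is positive on the simplex $\{x_i\ge0,\ \sum x_i=1\}$ has nonnegative coefficients after multiplication by any sufficiently high power of $\sum x_i$.

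**Lemma 3.** *If $a\in\mathbb Z[S]$ and $\inf_Va>0$, then $a\equiv b$ for some $b\in\mathbb N[S]$ without constant term.*

*Proof.* Write $a=\alpha(g_1,\dots,g_n)$ with $\alpha\in\mathbb Z[x_1,\dots,x_n]$. Let $b_1,\dots,b_m$ generate the kernel of the map $\mathbb Z[x_1,\dots,x_n]\to\mathbb Z[S]$.

The common zeros of the $b_j$ in the simplex are the homomorphisms of Lemma 2, so $\alpha>0$ at these points. By compactness, $\alpha+N\sum b_j^2>0$ on the whole simplex for a large integer $N$. Homogenize this polynomial with $\sum x_i$, apply Pólya's theorem, and substitute $x_i=g_i$. □

**3.4. Proof of Theorem 2.** If (A) holds, then $\chi_\beta\in V'$ for all β. By (1.2), $\eta=\eta'$.

For the converse we use Ax's theorem [Ax71]. If analytic germs $y_1,\dots,y_k$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

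Suppose that $\eta=\eta'$. Take a basis $\lambda_1,\dots,\lambda_k$ of $\Lambda=GG'$, and put $y_j(\beta)=\ln\chi_\beta(\lambda_j)$. An integer combination of the $y_j$ has the form $q(\beta)\ln p+\beta\ln r$ with $(p,r)\in\Lambda$. Since μ is multifractal, $q$ is not affine. Hence this combination is constant only if $p=r=1$, and Ax's theorem applies.

All the $y_j$ lie in $\mathbb C(\beta,q(\beta))$, which has transcendence degree at most two. So the $e^{y_j}$ generate a field of transcendence degree at least $k-1$. Consider the prime ideal of elements of $\mathbb C[\Lambda]$ that vanish at all $\chi_\beta$. It contains $1-P$ and $1-P'$, and we have shown that it has height one. Let φ be a generator.

Let $\tilde V$ be the set of positive characters of Λ with $P=1$. It is again a connected analytic hypersurface. Write $1-P=\varphi\psi$. The differential of $P$ does not vanish on $\tilde V$, so $\psi(\chi_\beta)\ne0$. Therefore φ vanishes on $\tilde V$ near $\chi_\beta$, and hence on all of $\tilde V$. Since φ divides $1-P'$, we get $\tilde V\subset\tilde V'$. By symmetry, $\tilde V=\tilde V'$.

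Let $m:\Lambda\to\mathbb R$ be a homomorphism that vanishes on $G$. Then $\chi_\beta e^{sm}\in\tilde V'$ for all real $s$, that is,
$$\sum_j\chi_\beta(g'_j)e^{sm(g'_j)}=1.$$
Differentiating twice shows that $m$ vanishes on $G'$. With the symmetric statement, this proves commensurability, and (A) follows.

An element that vanishes at all $\chi_\beta$ is divisible by φ, and so vanishes on $V$. This gives the last assertion. □

## §4. Proof of the bi-Lipschitz classification

Let $g_w=(p(w),r(w))$ denote the weight of the cylinder $[w]$.

**4.1. Proof of Theorem 1(a).** Let $F$ be an equivalence, and let $\phi(w)$ be the longest word with $F[w]\subset[\phi(w)]$. The set $F[w]$ has diameter $\asymp r(w)$, and its distance from its complement is at least a constant times $r(w)$. Consequently:

- $r'(\phi(w))\asymp r(w)$;
- $\phi(wi)$ extends $\phi(w)$ by a bounded number of letters;
- $F[w]$ is a disjoint union of cylinders $[\phi(w)v]$ with $|v|$ bounded.

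The sum of the weights of these cylinders is $g'_{\phi(w)}A_w$, where $A_w$ ranges over a finite subset of $\mathbb N[S']$. The same statements hold for $F^{-1}$.

For $\chi\in V$, let $\mu_\chi$ be the Bernoulli measure with probabilities $\chi(g_i)$. If χ is a positive character of $GG'$ with $P(\chi)=P'(\chi)=1$, put
$$m_\chi(w)=\frac{\mu'_\chi(F[w])}{\mu_\chi[w]}=\chi\big(g'_{\phi(w)}/g_w\big)A_w(\chi). \tag{4.1}$$
Then $m_\chi(w)=\sum_i\chi(g_i)m_\chi(wi)$. The ratios $m_\chi(wi)/m_\chi(w)$ are given by finitely many rational expressions in χ. This has the following consequence.

(∗) *If $m_\chi$ is bounded on the extensions of a word $w$, then it is constant on the extensions of some extension of $w$.*

To see this, choose an extension where $m_\chi$ is so close to its supremum that multiplication by any of the ratios greater than 1 would exceed the supremum. No child of this word has a larger value. By the averaging identity, all its children have the same value, and the argument repeats.

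*Step 1: commensurability.* The two spaces have the same Hausdorff dimension $d$, so $\sum r_i^d=\sum r_j'^{\,d}=1$. For the characters $(p,r)\mapsto p$ and $(p,r)\mapsto r^d$, the function $m_\chi$ is bounded. Applying (∗) twice, we find a word $w_0$ such that both functions are constant on its extensions. By (4.1),
$$g'_{\phi(w)}/g_w\ \text{ takes finitely many values on the extensions }w\text{ of }w_0. \tag{4.2}$$
Two of the words $w_0i^k$ give the same value. So a positive power of $g_i$ lies in $G'$. By symmetry, the groups are commensurable.

*Step 2: $V=V'$.* Let $\chi\in V$ and $[w']\subset F[w_0]$. The set $F^{-1}[w']$ is a union of a bounded number of cylinders $[w]$ with $r(w)\asymp r'(w')$. For each of them, $\phi(w)$ extends $w'$ by a bounded number of letters. By (4.2),
$$\chi(g'_{w'})\asymp\mu_\chi(F^{-1}[w']).$$
Summing over all extensions of a fixed word by $N$ letters gives $P'(\chi)^N\asymp1$ for all $N$. Thus $V\subset V'$, and symmetry gives (A).

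*Step 3: the semirings.* The ratios $m_\chi(wi)/m_\chi(w)$ form a finite set of analytic functions on $V$. Choose $\chi\in V$ at which none of them equals 1 unless it equals 1 identically. By (4.2), statement (∗) applies to this χ. We obtain a word $w_1$ and a function $c$ on $V$ such that
$$\mu'_\chi(FY)=c(\chi)\mu_\chi(Y)\quad\text{for all }\chi\in V\text{ and all clopen }Y\subset[w_1].$$

Take $[w']\subset F[w_1]$, and write $F^{-1}[w']$ as a disjoint union of cylinders $[v_k]$. For $Y=\bigcup_k[v_ki]$ we have $\mu_\chi(Y)=\chi(g_i)\mu_\chi(F^{-1}[w'])$. Hence
$$\mu'_\chi(FY)=\chi(g_i)\chi(g'_{w'}).$$
Since $FY$ is a finite union of subcylinders of $[w']$, the weight $g_i$ coincides on $V$ with an element of $\mathbb N[S']$. Symmetry completes the proof. □

For the rest of §4, assume that both systems are regular and that (A) and (B) hold. Put $H=G\cap G'$.

We shall subdivide the two spaces alternately, always matching sets of equal value. The difficulty is to keep the complexity of these sets bounded. Regularity is used for this purpose.

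**4.2. Expansions and a contracting element.** We view an element of $\mathbb N[G]$ as a finite list of cylinder weights, called its *terms*. Define a linear map $X_t$ on $\mathbb Z[G]$ by
$$X_tg=g\ \text{ if }\ell(g)\ge t,\qquad X_tg=\sum_iX_t(gg_i)\ \text{ if }\ell(g)<t.$$
This map subdivides cylinders until they reach level $t$, and $X_tU\equiv U$. Moreover,
$$U\equiv W\ \text{ and all terms of }U,W\text{ have level }<t\quad\Longrightarrow\quad X_tU=X_tW. \tag{4.3}$$
Indeed, write $U-W=(1-P)a$. Comparing the parts of highest level shows that all terms of $a$ have level less than $t$. For each such term $g$, we have $X_t((1-P)g)=0$.

Next, $K=K'$. Otherwise, by symmetry, we may suppose that some linear functional $m\ge0$ on $K$ has $m(g'_j)<0$. For $N>0$, choose $s_N$ with $\chi_N=e^{-Nm-s_N\ell}\in V$. Then $s_N\le d$, where $\sum r_i^d=1$. Hence $\chi_N(g'_j)\to\infty$, which contradicts $\chi_N\in V'$.

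We can therefore fix $N\geq1$ such that the finitely generated monoid $S_0=\{g^N:g\in\bar S\}$ lies in $S\cap S'$. For $Z=\sum Z_gg$, write $|Z|=\sum|Z_g|g$.

**Lemma 4.** *For every $\varepsilon>0$ there is $Z\in\mathbb Z[S_0]$ without constant term such that $|Z|\le\varepsilon$ on $V$, and $Ze\equiv e$ for every $e\in\mathbb Z[G]$ of value zero.*

*Proof.* For a complex character ω of $G/G^N$, let $h_\omega$ be obtained from $h$ by the substitution $g\mapsto\omega(g)g$. Put $\tilde h=\prod_\omega h_\omega$. This product is invariant under all these substitutions and under Galois conjugation. So it lies in $\mathbb Z[S_0]$, has constant term 1, and is divisible by $h$ in $\mathbb Z[G]$.

By regularity, $\tilde h$ has no zeros in $\mathcal D$. By compactness, there is $\delta>0$ such that
$$|\tilde h(ze^{s\ell})|\ge\delta\quad\text{for }z\in\mathcal D\text{ and }s\le\delta.$$

The formal inverse $1/\tilde h=\sum_{g\in S_0}c_gg$ has integer coefficients. For $\chi\in V$,
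$$c_g\,\chi(g)e^{s\ell(g)}=\int\frac{\overline{\omega(g)}}{\tilde h(\chi\omega e^{s\ell})}\,d\omega,$$
where $d\omega$ is Haar probability measure on the torus of unitary characters of $G$. For very negative $s$, this follows by expanding a geometric series. By analyticity in $s$, it holds for all $s\le\delta$. Hence
$$|c_g|\,\chi(g)\le\delta^{-1}e^{-\delta\ell(g)}\qquad(\chi\in V).$$

Put $Z=1-\tilde h\sum_{\ell(g)<t}c_gg$. Its terms of level less than $t$ cancel. The others arise from elements $g$ with $t-C\le\ell(g)<t$, and the number of these is polynomial in $t$. Thus $|Z|\to0$ uniformly on $V$ as $t\to\infty$.

Finally, $h$ divides $1-Z$, and $f$ divides $e$ by Lemma 1. Hence $(1-Z)e\equiv0$. □

**4.3. Corrections of value zero.** Let $\mathcal B=\mathbb Z[G]/(1-P)$. For $U\in\mathbb N[G]$, let $I(U)\subset\mathcal B$ be the $\mathbb Z[S]$-submodule generated by the terms of $U$. Let $M(U)$ consist of its elements of value zero.

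**Lemma 5.** (a) *The modules $I(U)$ and $M(U)$ depend only on the value of $U$. We may thus write $I(a)$ and $M(a)$ for $a\in R$.*

(b) *If $e\in M(U)$, then $U+e$ has a representative in $\mathbb N[G]$.*

(c) *If $g\in G$ has value $a_1+\dots+a_m$ with $a_j\in R$, then $M(g)=\sum_jM(a_j)$.*

*Proof.* (a) Let $U$ and $W$ have the same value. Take $Z$ from Lemma 4 with $\varepsilon=1/4$. By Lemma 3, $1-2Z\equiv b$ for some $b\in\mathbb N[S]$. Then
$$W+bW\equiv2(1-Z)W\equiv2(1-Z)U.$$
Apply $X_t$ with $t$ large, and use (4.3). The right side is supported in the union of the sets $gS$, where $g$ is a term of $U$. No cancellation occurs on the left. So, for each term $w$ of $W$, the element $X_tw$ is supported in the same union, and $w\in I(U)$. Symmetry gives (a).

(b) Write $e=\sum b_gg$ with $b_g\in\mathbb Z[S]$, the sum being over the terms of $U$. Choose $Z$ so that the value of every $Zb_g$ is at most $1/2$ in modulus. In $\mathcal B$,
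$$U+e=U+Ze=\sum(1+Zb_g)g.$$
Now apply Lemma 3 to each $1+Zb_g$.

(c) By (a), $I(g)=\sum_jI(a_j)$. So $M(a_j)\subset M(g)$, and $g=\sum y_j$ with $y_j\in I(a_j)$. An element of $M(g)$ has the form $bg$, where $b\in\mathbb Z[S]$ has value zero. It equals $\sum by_j$, and $by_j\in M(a_j)$. □

**4.4. Splitting with bounded complexity.** This is the main step.

**Lemma 6.** *There is a finite set $\mathcal F\subset\mathbb N[GG']$ with the following property. Suppose that $g\in G$ and $U'\in\mathbb N[G']$ have the same value. For all sufficiently large $t$, if $v_1,\dots,v_m$ are the terms of $X'_tU'$, then for some $s$*
$$X_sg=U_1+\dots+U_m,$$
*where $U_i\in\mathbb N[G]$ has the same value as $v_i$, and $U_i/v_i\in\mathcal F$.*

*Proof.* We call a choice *equivariant* if it commutes with multiplication by $H$. It is then determined on a finite set of coset representatives.

*Step 1: tiles.* Using $R=R'$, choose equivariantly, for each $v\in G'$, an element $u(v)\in\mathbb N[G]$ with the same value as $v$. Put $M(v)=M(u(v))$.

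If $\sigma\in S'$, then the value of $v-\sigma v$ lies in $R'=R$, because the complement of a cylinder is a union of cylinders. By Lemma 5(a), $M(\sigma v)\subset M(v)$.

The ring $\mathbb Z[S]$ is a finite module over the Noetherian ring $\mathbb Z[S_0]$. So $M(v)$ has a finite generating set $E(v)=-E(v)$ over $\mathbb Z[S_0]$. Choose these sets equivariantly.

An *atom over $v$ of depth at most $k$* is an element of $E(\sigma v)$, where σ is a product of at most $k$ of the weights $g'_j$. Atoms over $v$ lie in $M(v)$. Since $S_0\subset H\cap S'$, every element of $M(v)$ is a finite sum of atoms.

A *tile* is an element $v\in G'$ with a finite list of atoms over it. If their sum is $e$, the tile represents the pair
$$(u(v)+e,\ v)\in\mathcal B\times\mathcal B'.$$
Its level is $\ell(v)$. Up to multiplication by $H$, there are only finitely many tiles with given bounds on the depth and the number of atoms.

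*Step 2: two operations on tiles.* Fix $Z$ from Lemma 4 with $\varepsilon=1/4$. Lemma 3 for $P'$, applied to $1-2|Z|$, gives
$$1\equiv'Q,\qquad Q=2|Z|+b,$$
where $b\in\mathbb N[S']$ has no constant term. By Lemma 5(a), the elements
$$\delta_1(v)=u(v)-\sum_ju(vg'_j),\qquad\delta_2(v)=u(v)-\sum_{\sigma\text{ a term of }Q}u(v\sigma)$$
lie in $M(v)$. Write them equivariantly as sums of at most $N_0$ atoms of depth at most $k_0$. Take $k_0\geq1$ so large that every element of the support of $Z$ is a product of at most $k_0$ weights $g'_j$.

Each of the following operations replaces a tile over $v$ by several tiles, and preserves the sum of the represented pairs.

*Operation I.* Add the atoms of $\delta_1(v)$ to the list. Replace each atom $e$ of depth zero by the atoms $\pm ze$ that make up $Ze=\sum_z Z_z\,ze$. Now every atom lies in some $E(\sigma v)$, where σ is a nonempty product of weights. If this product begins with $g'_j$, give the atom to the tile over $vg'_j$.

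We obtain one tile over each $vg'_j$. If the original depth was at most $k$, the new depths are at most $\max(k,k_0)-1$.

*Operation II.* Add the atoms of $\delta_2(v)$ to the list, and let $e_1,\dots,e_l$ be the resulting atoms. Form one tile over $v\sigma$ for each term σ of $Q$. For each $z$ in the support of $Z$, the summand $2|Z|$ of $Q$ supplies $|Z_z|$ pairs of tiles over $vz$. Within each pair, share the atoms $\operatorname{sgn}(Z_z)\,ze_i$, $1\le i\le l$, as evenly as possible. All other tiles get empty lists. The atoms handed out have sum $Z\sum e_i=\sum e_i$, as required.

If the original tile had $N_1$ atoms of depth at most $k$, then each new tile has at most $(N_1+N_0+1)/2$ atoms, of depth at most $\max(k,k_0)$.

Call a tile *small* if it has at most $N_0+1$ atoms, all of depth at most $k_0$. Any tile can be turned into a finite collection of small tiles: repeat Operation I to reduce the depth, and then Operation II to reduce the number of atoms. Operation II takes a small tile to small tiles.

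*Step 3: reaching level $t$.* By Lemma 5(a) and (c),
$$g-\sum_vu(v)\in M(g)=\sum_vM(v),$$
where $v$ runs over the terms of $U'$. So the pair $(g,U')$ is represented by a sum of tiles, and hence by a sum of small tiles.

Let $t$ exceed the levels of these tiles, of $g$, and of the terms of $U'$. Let $L$ bound the levels of the terms of $Q$ and $P'$. Apply Operation II to tiles of level less than $t-L$ until none remain. All tiles are now small, with levels in $[t-L,t)$.

Let $W'$ be the sum of their elements $v$. Then $W'\equiv'U'$, and so $X'_tW'=X'_tU'$ by (4.3).

Now apply Operation I to tiles of level less than $t$ until none remain. This gives exactly one tile over each term $v_i$ of $X'_tU'$, and $t\le\ell(v_i)<t+L$. Each final tile comes from a small tile by a bounded number of operations. The final tiles therefore belong, up to $H$, to a finite family that does not depend on $g$, $U'$, or $t$.

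*Step 4: an actual partition.* By Lemma 5(b), the first component of each final tile has a representative $W_i\in\mathbb N[G]$. Choose these representatives equivariantly on the finite family. Their terms have levels less than $\ell(v_i)+D$, for a constant $D\ge0$.

Put $s=t+L+D$ and $U_i=X_sW_i$. Since $g\equiv\sum W_i$, relation (4.3) gives $X_sg=\sum U_i$. The value of $U_i$ is that of $v_i$. The differences $s-\ell(v_i)$ are bounded, so only finitely many elements $U_i/v_i$ can occur. □

**4.5. Proof of Theorem 1(b).** Let $\mathcal F'$ be the finite set given by Lemma 6 with the two systems interchanged. We use two kinds of *matched pairs* $(Y,Y')$ of clopen sets.

- In the first kind, $Y$ is a cylinder of weight $g$, and $Y'$ is a disjoint union of cylinders whose weights have sum $U'$. Here $g$ and $U'$ have the same value, and $U'/g\in\mathcal F'\cup\{1\}$.
- In the second kind, the roles are reversed, with $\mathcal F$ in place of $\mathcal F'\cup\{1\}$.

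The level of a pair is the level of its single cylinder.

Up to $H$, there are finitely many possibilities for the weights of a matched pair. So there is a constant $T\geq1$ such that Lemma 6, or its symmetric version, applies to every pair of level λ with $t=\lambda+T$. It partitions both sets of the pair into matched pairs of the other kind. Their levels lie between $\lambda+T$ and $\lambda+C$.

Start with $(\Omega,\Omega')$ and repeat this subdivision. In a resulting pair of level λ, one set is a cylinder of level λ. The other lies in the single cylinder of the parent pair. Hence both have diameter at most $Ce^{-\lambda}$. Both are unions of cylinders of level at most $\lambda+C$, so each is at distance at least $C^{-1}e^{-\lambda}$ from its complement.

Nested sequences of matched pairs therefore define a bijection $F:\Omega\to\Omega'$. If the last pair containing two distinct points $x,y$ has level λ, then
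$$\rho(x,y)\asymp e^{-\lambda}\asymp\rho'(Fx,Fy).$$
Thus $F$ is bi-Lipschitz.

The character $(p,r)\mapsto p$ lies in $V$, so matched sets have equal measure. They generate the Borel σ-algebras, and hence $F_*\mu=\mu'$. □

## §5. Markov and Gibbs measures

In this section we prove Theorem 3. The quantile function of a random variable $\xi$ is $u\mapsto\inf\{s:\mathsf P(\xi\le s)>u\}$, for $0\le u<1$.

**Lemma 7.** *Let $L_k\to\infty$, and let $\xi_k,\xi'_k$ be random variables with finitely many values in $[0,CL_k]$, each value having probability at least $e^{-CL_k}$. Suppose that $L_k^{-1}\ln\mathsf Ee^{-\beta\xi_k}$ and $L_k^{-1}\ln\mathsf Ee^{-\beta\xi'_k}$ converge to the same differentiable function of $\beta\in\mathbb R$. Then the two quantile functions differ uniformly by $o(L_k)$.*

*Proof.* By the Gärtner–Ellis theorem [DZ98, Theorem 2.3.6], $\xi_k/L_k$ and $\xi'_k/L_k$ satisfy the large deviation principle with speed $L_k$ and the same convex rate function $J$. By differentiability, $J$ has a unique zero $a_0$.

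Fix $\varepsilon>0$, and let $b=a_0+j\varepsilon$ with $j\in\mathbb N$. For large $k$,
$$\mathsf P(\xi_k\ge(b+2\varepsilon)L_k)\le\mathsf P(\xi'_k>bL_k).$$
If $J(b+2\varepsilon)<\infty$, this follows from $J(b+\varepsilon)<J(b+2\varepsilon)$. Otherwise the left side decays faster than any exponential, and so it is eventually zero. In the same way, for $b=a_0-j\varepsilon$,
$$\mathsf P(\xi'_k\le(b-2\varepsilon)L_k)\le\mathsf P(\xi_k<bL_k).$$

Only finitely many $j$ matter. Use the first inequality when $a\ge a_0-2\varepsilon$, and the second when $a<a_0-2\varepsilon$. For large $k$ and all real $a$, they give
$$\mathsf P(\xi'_k\le aL_k)\le\mathsf P(\xi_k\le(a+4\varepsilon)L_k).$$
The same holds with the variables interchanged. So the quantile functions differ by at most $4\varepsilon L_k$. □

*Proof of Theorem 3.* Suppose first that $F$ exists. For every $\varepsilon>0$ and all small $r$, the set $F(B(x,r))$ lies between the balls of radii $r^{1+\varepsilon}$ and $r^{1-\varepsilon}$ about $Fx$. By (1.1), $\nu(t,x)$ lies between two positive powers of $t$ for small $t$, and $\nu(Ct,x)\asymp\nu(t,x)$. With (1.3), this gives $\nu'(t,Fx)=\nu(t,x)\,t^{o(1)}$ uniformly in $x$. Integrating and using (1.3) again, we obtain $\eta=\eta'$.

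Conversely, suppose that $\eta=\eta'$. Put $T_k=k^2$ and $T_k^+=k^2+\sqrt k$. We construct nested partitions of the two spaces into matched pairs of clopen sets. In a pair of rank $k$, one set is a single cylinder from $\mathcal C_{T_k}$. The other is a union of cylinders from the partition $\mathcal C_{T_k^+}$ of the other space. The two spaces exchange roles at each step.

Given such a pair, divide the union into *coarse* cylinders from $\mathcal C_{T_{k+1}}$. Divide the single cylinder into *fine* cylinders from $\mathcal C_{T^+_{k+1}}$. If a new cylinder $[uv]$ comes from an old cylinder $[u]$, call $\ln r(u)-\ln r(uv)$ its *increment*.

On each side, order the new cylinders by increment. Represent them by consecutive half-open subintervals of $[0,1)$, with lengths equal to their conditional measures. Assign each fine cylinder to the coarse cylinder whose interval contains its left endpoint. Each coarse cylinder, with the fine cylinders assigned to it, is a pair of rank $k+1$. The construction starts by applying the same assignment, in any order, to $(\Omega,\Omega')$, to produce pairs of a large rank $k_0$.

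As long as the ratio of the measures of a pair lies in $[1/2,2]$, a fine interval is at most $Ce^{-\sqrt k}$ times as long as a coarse one. So every coarse cylinder receives some fine cylinders, and the ratio of measures is multiplied by $1+\mathcal O(e^{-\sqrt k})$. These errors are summable. For large $k_0$, the ratio therefore stays in $[1/2,2]$ at all ranks.

By (3.1), the increments on the two sides satisfy the hypotheses of Lemma 7, with $L_k=2k+1$ and limit function $q(\beta)-1$. This holds for any choice of one pair at each rank, and in particular for the worst one. Hence the increments of cylinders assigned to one another differ by $o(k)$, uniformly over pairs. Summing over the steps gives
$$|\ln r(u)-\ln r'(u')|=o(k^2) \tag{5.1}$$
whenever $u$ and $u'$ are constituent cylinders on opposite sides of a pair of rank $k$.

For $k>k_0$, each set of a pair of rank $k$ lies in one cylinder of $\mathcal C_{T_{k-1}}$. So nested pairs define a homeomorphism $F$. The bound on the ratios of measures gives (1.3).

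Suppose that the last pair containing $x$ and $y$ has rank $k>k_0$. These points lie in one cylinder of $\mathcal C_{T_{k-1}}$ and in different cylinders of $\mathcal C_{T^+_{k+1}}$, and so do their images. Let $u$ and $u'$ be the constituent cylinders of this pair that contain $x$ and $Fx$. By (1.1),
$$\ln\rho(x,y)=\ln r(u)+\mathcal O(k),\qquad\ln\rho'(Fx,Fy)=\ln r'(u')+\mathcal O(k).$$
Also $-\ln r(u)\asymp k^2$. Now (1.4) follows from (5.1). □

## §6. Self-similar sets and examples

**6.1. Dust-like sets.** Give a dust-like self-similar set with ratios $r_i$ and dimension $d$ the weights $(r_i^d,r_i)$. The resulting measure is the normalized Hausdorff measure, so every bi-Lipschitz homeomorphism between such sets satisfies (1.3). The group $G$ can be identified with the group generated by the ratios. Also, $V$ is the set of positive zeros of $f$. Theorem 1 now gives the following statement.

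**Corollary 2.** *Two dust-like self-similar sets with regular systems of ratios are bi-Lipschitz equivalent if and only if* (A) *and* (B) *hold. If their ratios generate the same multiplicative group, they are equivalent if and only if $f=f'$.*

**6.2. Examples.** Below, $x$ and $y$ are multiplicatively independent elements of $(0,1)^2$. Their first coordinates are chosen so that the probabilities in $P$ have sum 1. Their second coordinates can be chosen to give either multifractal measures or Hausdorff measures on dust-like sets.

**Example 1: an equivalence outside the families of §2.1.** Let
$$P=2x+2y,\qquad P'=x+y+x^2+y^2+5xy+2x^3+2y^3.$$
Then $G=G'$ and
$$1-P'=(1-P)(1+x+y+x^2-xy+y^2).$$
The second factor is positive for positive $x,y$, so $V=V'$. Both systems satisfy Proposition 1(ii). Hence these measures, on 4 and 13 letters, are equivalent.

The second system is neither coplanar nor of rank one. It is not obtained from the first by subdividing cylinders, since the quotient $(1-P')/(1-P)$ would then have nonnegative coefficients.

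**Example 2: the statentropy alone is not complete.** Let
$$P=x+y,\qquad P'=x^3+3xy+y^3.$$
Both systems satisfy Proposition 1(ii). Both hypersurfaces are given by $x+y=1$, so (A) holds and $\eta=\eta'$.

If (B) held, then on this line $x$ would be a Laurent polynomial in $x^3$, $xy$, and $y^3$. The identity would extend to the two complex points $(e^{\pm i\pi/3},e^{\mp i\pi/3})$ of the line. These points give the same values of $x^3$, $xy$, and $y^3$, but different values of $x$. So the measures are not equivalent. In particular, (1.4) in Theorem 3 cannot be replaced by the bi-Lipschitz condition.

**Example 3: regularity cannot be omitted.** Put
$$c(x)=2+3x+2x^2,\qquad f=(1+x)(1-x^3)-y\,c(x).$$
Define $1-P=f\cdot(1-x+x^2)$ and $1-P'=f\cdot(1-x+x^2+y)$. Explicitly,
$$P=x^6+y(2+x+x^2+x^3+2x^4),$$
$$P'=x^6+y(1+x^2+2x^3+3x^4)+y^2c(x).$$
Both groups are generated by $x$ and $y$. Both hypersurfaces are the curve $y=(1+x)(1-x^3)/c(x)$, $0<x<1$. Thus (A) and (B) hold.

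Suppose that the measures are equivalent. By Theorem 1(a), the weight $xy$ equals, on this curve, a finite sum of monomials $x^ay^b\in S'$. This is an identity between rational functions of $x$. Letting $x\to1$ shows that no term has $b=0$.

Divide by $y$, and let $x$ tend to a root ζ of $(1+x)(1-x^3)$. Since $c(\zeta)\ne0$, we get $\zeta=\sum\zeta^a$, where the sum is over the terms with $b=1$. The root $\zeta=1$ shows that there is exactly one such term. The roots $-1$ and $e^{2\pi i/3}$ then give $a\equiv1\pmod6$.

But $x^ay\in S'$ only if $a\equiv0,2,3$, or $4\pmod 6$. Hence the measures are not equivalent, and a classification of the irregular systems requires more than (A) and (B).
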